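# The worst-case convergence rate of the inexact Noda iteration for large irreducible monotone matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the convergence rate of the inexact Noda iteration in the worst case over matrices of all orders and over all inner residuals that its tolerance admits. We assume that the relaxation factors $\gamma_k$ are prescribed, with $\gamma_0>0$ and $\sup_k\gamma_k<1$, and that the initial vector is componentwise within a fixed factor of the eigenvector. The worst error reduction after $K$ steps is then $\exp(-\Theta(\sum_{k<K}(\log S_k)/S_k))$, where $S_k=3+\gamma_0+\dots+\gamma_{k-1}$. Hence a linear rate independent of the matrix exists if and only if the relaxation factors are summable, and a fixed factor gives only $\exp(-\Theta(\log^2K))$. For a fixed factor and symmetric matrices whose eigenvector has a bounded ratio of largest to smallest component, the worst case is $\exp(-K^{1/2+o(1)})$. The lower bounds use matrices near the identity whose order grows with $K$. They start from the exact eigenvector, and hold for all nonincreasing shifts that stay at or above the Collatz–Wielandt bound.

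## 1. Introduction

A real matrix $A$ is monotone if $B=A^{-1}$ exists and is non-negative. If $A$ is also irreducible, its smallest eigenvalue is $1/\rho(B)$, and the associated eigenvector is positive. The iteration of Noda [1] computes this pair by inverse iteration with Collatz–Wielandt bounds as shifts, so that all its iterates are positive. Elsner [2] proved that it converges quadratically. The same iteration is studied by Chen [3], and for positive operators by Li and Li [4].

For large matrices the inner linear systems are solved approximately. Jia, Lin and Liu [5] introduced the inexact Noda iteration (INI), with inner tolerance $\gamma\min(x_k)$ for a fixed $\gamma<1$. They obtained global linear convergence with asymptotic factor at most $2\gamma/(1+\gamma)$. Liu [6] adapted INI to monotone matrices, using relaxation factors $\gamma_k$ and a shift update that avoids $A^{-1}$. Theorem 4 of [6] gives the factor $2\gamma_k/(1+\gamma_k)$, and concludes that convergence is linear for $\gamma_k\le\gamma<1$ and superlinear for $\gamma_k\to0$.

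The factor in [5, 6] does not involve the matrix, but it is derived by letting $k\to\infty$ with the matrix fixed. It is natural to ask whether it, or any other factor below one, holds uniformly, at least for well-conditioned matrices and good initial vectors.

In this paper, we show that for a fixed $\gamma$ it does not, and we find the rate that holds in its place. The table gives the worst value of $\varepsilon_K/\varepsilon_0$ over all orders and all admissible residuals, where $\varepsilon_k$ is the error of the $k$th shift. The initial vector is componentwise within a fixed factor of the eigenvector $x$, and $0<\gamma<1$.

| Relaxation factors | Matrices | Worst error reduction |
|---|---|---|
| summable, $\gamma_0>0$ | irreducible monotone | $\exp(-\Theta(K))$ |
| $\gamma(k+1)^{-a}$, $0<a<1$ | irreducible monotone | $\exp(-\Theta(K^a\log K))$ |
| $\gamma$ | irreducible monotone | $\exp(-\Theta(\log^2K))$ |
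| $\gamma$ | also symmetric, $\max(x)/\min(x)$ bounded | $\exp(-K^{1/2+o(1)})$ |

Thus, with a fixed factor, reducing the error by $e^{-p}$ takes $\exp(\Theta(\sqrt p))$ steps in the worst case, whereas $O(p)$ steps suffice with exact solves. The cause is that residuals accumulate in weakly coupled parts of the matrix. They have no visible effect until the error falls to the size of the coupling, and then they hold the shift back. We also show that the adaptive relaxation factors of [6] avoid this effect. We know of no earlier lower bounds of this kind for INI.

Several tools are classical. The diagonal scaling and the excessive vectors come from Markov chain potential theory [7], and Lemma 1(i) is a discrete Kato inequality. Lemma 2 splits a time integral as in estimates of the torsion function [8]. Section 5.1 uses the decrease of convex functionals along a Markov chain [9]. Summable errors are a familiar sufficient condition for inexact resolvent iterations [10].

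Section 2 describes INI, and Section 3 estimates its progress over one step and over several steps. Section 4 proves the matching upper and lower bounds. Section 5 treats symmetric matrices, and Section 6 concludes.

## 2. Preliminaries and Notation

We write $v^{(i)}$ for the components of a vector, $\mathbf e_i$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the 2-norm. Inequalities, absolute values, positive parts and quotients of vectors are componentwise. Throughout, $A\in\mathbb R^{n\times n}$ is irreducible and monotone, $B=A^{-1}$, $\rho=\rho(B)$, and $Bx=\rho x$ with $x>0$.

### 2.1. The inexact Noda iteration

Let $x_0>0$ be a unit vector, $\lambda_0>\rho$, and $0\le\gamma_k\le\gamma<1$. A step of [6, Algorithm 2] computes

$$(\lambda_kA-I)y_{k+1}=Ax_k+f_k,\qquad x_{k+1}=y_{k+1}/\|y_{k+1}\|.\tag{1}$$

The residual $f_k$ is *admissible* if

$$\|f_k\|\le\gamma_k\|B\|^{-1}\min(x_k).\tag{2}$$

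The next shift is

$$\lambda_{k+1}=\lambda_k-(1-\gamma_k)\min(x_k/y_{k+1}).\tag{3}$$

Since $|Bf_k|\le\gamma_kx_k$ and $(\lambda_kI-B)y_{k+1}=x_k+Bf_k$, we have $y_{k+1}>0$. Moreover, (3) is at least the Collatz–Wielandt bound $\max(Bx_{k+1}/x_{k+1})\ge\rho$, which is the shift used in [5].

**Definition 1.** A *safe run* is a sequence satisfying (1) and (2), with $\lambda_{k+1}\le\lambda_k$ and $Bx_k\le\lambda_kx_k$ for all $k$. It is an *INI run* if, in addition, $\lambda_{k+1}$ never exceeds the value (3).

Both updates produce INI runs when $Bx_0\le\lambda_0x_0$; otherwise they do so after the first step. We put $\varepsilon_k=\lambda_k-\rho$. If $\varepsilon_k=0$, the run stops and all later errors are taken to be zero.

### 2.2. A change of variables

Let $X=\operatorname{diag}(x)$ and $Q=X^{-1}BX-\rho I$. The off-diagonal entries of $Q$ are non-negative and $Q\mathbf 1=0$. For $s>0$,

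$$G(s)=(sI-Q)^{-1}=\int_0^\infty e^{-st}e^{tQ}\,dt\ge0,$$

and $sG(s)$ is stochastic. Define

$$P_k=\varepsilon_kG(\varepsilon_k),\qquad d_k=Bf_k/x_k,\qquad D_k=I+\operatorname{diag}(d_k).$$

By (2), $\|d_k\|\le\gamma_k$. Let $u_0$ be a positive multiple of $X^{-1}x_0$, and set

$$u_{k+1}=P_kD_ku_k,\qquad m_k=\max(u_{k+1}/u_k).\tag{4}$$

Then $x_k$ is a positive multiple of $Xu_k$, and $\min(x_k/y_{k+1})=\varepsilon_k/m_k$.

A vector $v>0$ is *$s$-excessive* if $Qv\le sv$. In a safe run, $u_k$ is $\varepsilon_k$-excessive. Finally, let

$$L_k=\log\frac{\max(u_k)}{\min(u_k)},\qquad S_k=3+\sum_{j<k}\gamma_j,\qquad H_K=\sum_{k<K}\frac{\log S_k}{S_k}.$$

Here $L_0$ is the Hilbert projective distance from $x_0$ to $x$, and we assume $L_0\le L$. The terms of $H_K$ are nonincreasing, and $H_K\to\infty$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\gamma$ and $L$, and may change from line to line.

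## 3. Some basic properties of INI

**Lemma 1.** *Let $s,\beta>0$, and let $v$ be $s$-excessive.*

*(i) For $h\in\mathbb R^n$, let $I_h$ be the coordinate projection onto $\{i:h^{(i)}>0\}$. Then $h_+\le G(s)I_h(sI-Q)h$.*

*(ii) We have $e^{tQ}v\le e^{st}v$ for $t\ge0$, and $G(\beta)v$ is $s$-excessive. The vector $\beta G(s+\beta)v$ is at most $v$ and is nondecreasing in $\beta$.*

*(iii) For all $i,j$, we have $sG(s)_{ij}v^{(j)}\le v^{(i)}$.*

*(iv) If $\|d\|\le1$, then $G(s+\beta)\operatorname{diag}(|d|)v\le v/\sqrt{\beta(s+\beta)}$.*

*Proof.* (i) The signs of the off-diagonal entries of $Q$ give $(sI-Q)h_+\le I_h(sI-Q)h$. Multiply by $G(s)$.

(ii) Let $h=(sI-Q)v\ge0$. The derivative of $e^{-st}e^{tQ}v$ is $-e^{-st}e^{tQ}h\le0$. Also $(sI-Q)G(\beta)v=G(\beta)h$ and $\beta G(s+\beta)v=v-G(s+\beta)h$, and $G$ is entrywise nonincreasing.

(iii) Take $h=G(s)\mathbf e_j-G(s)_{jj}v/v^{(j)}$. Then $h^{(j)}=0$ and $(sI-Q)h\le\mathbf e_j$, so $h\le0$ by (i). Now use $sG(s)_{jj}\le1$.

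(iv) The vector $v$ is also $(s+\beta)$-excessive. By (iii) and (ii),

$$\sum_j\bigl(G(s+\beta)_{ij}v^{(j)}\bigr)^2\le\frac{v^{(i)}}{s+\beta}\cdot\frac{v^{(i)}}{\beta}.$$

The Cauchy–Schwarz inequality completes the proof. ∎

We measure the progress of step $k$ by $\theta_k=\log(\varepsilon_k/\varepsilon_{k+1})$.

**Lemma 2.** *In a safe run, $1+L_k\le CS_k$, $m_k\le2n$, and*

$$\frac{u_{k+1}^{(i)}}{u_k^{(i)}}\le2\Bigl(1+\log\frac{\max(u_k)}{u_k^{(i)}}\Bigr).\tag{5}$$

*In an INI run, $\theta_k\ge(1-\gamma)/m_k\ge c/S_k$.*

*Proof.* Since $P_k$ is stochastic,

$$L_{k+1}\le L_k+\log\frac{1+\gamma_k}{1-\gamma_k}\le L_k+\frac{2\gamma_k}{1-\gamma}.$$

Next, $u_{k+1}\le2P_ku_k$, so Lemma 1(iii) gives $m_k\le2n$. By Lemma 1(ii),

$$(P_ku_k)^{(i)}\le\int_0^\infty\varepsilon_ke^{-\varepsilon_kt}\min\{e^{\varepsilon_kt}u_k^{(i)},\max(u_k)\}\,dt,$$

and evaluating the integral gives (5). In particular, $m_k\le CS_k$. Finally, (3) gives $\varepsilon_{k+1}\le\varepsilon_k(1-(1-\gamma_k)/m_k)$. ∎

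The bound $c/S_k$ falls short of the true rate by a logarithm. To recover it, we show that consecutive steps cannot all be that slow. This is where the Euclidean norm in (2) matters. Write $\Sigma_{j,b}=\theta_j+\dots+\theta_b$.

**Lemma 3.** *There is an integer $J_0\ge2$, depending only on $\gamma$ and $L$, with the following property. If $J=b-a+1\ge J_0$ and an INI run has $\Sigma_{a,b}\le J^{-3}$, then*

$$\sum_{j=a}^b\frac1{\Sigma_{j,b}}\le C(S_a+J).$$

*Proof.* Dividing $Q$ and all errors by $\varepsilon_b$ does not change (4), so assume $\varepsilon_b=1$. For $a\le j\le b$ we then have $0\le\varepsilon_j-1\le2\Sigma_{j,b}\le J^{-2}$. Put

$$\sigma=1+2J^{-2},\qquad\beta_j=\sigma-\varepsilon_j\in[J^{-2},2J^{-2}],\qquad G_j=G(\varepsilon_j),\qquad\widetilde G=G(\sigma).$$

Define $v_a=u_a$, $v_{j+1}=G_jD_jv_j$ and $z_{j+1}=\widetilde GD_jv_j$. Each $v_j$ is a multiple of $u_j$, and hence is $\varepsilon_j$-excessive. Also

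$$(1-\gamma)\widetilde Gv_j\le z_{j+1}\le2\widetilde Gv_j.\tag{6}$$

*Step 1: a commutator estimate.* We claim that, for $a<j\le b$,

$$G_jD_jz_j\le(1+C/J)z_{j+1}+CJ^2(\varepsilon_{j-1}-\varepsilon_j)v_{j+1}.\tag{7}$$

Let $\Delta=D_j-I$ and $\xi=(G_j-G_{j-1})z_j$. Resolvents commute, so $G_{j-1}z_j=\widetilde Gv_j$. The resolvent identity and Lemma 1(ii) give

$$0\le\xi=(\varepsilon_{j-1}-\varepsilon_j)G_j\widetilde Gv_j\le CJ^2(\varepsilon_{j-1}-\varepsilon_j)v_{j+1}.$$

With $h=D_{j-1}v_{j-1}$, we have

$$G_jD_jz_j-z_{j+1}=\xi+(G_j\Delta\widetilde G-\widetilde G\Delta G_{j-1})h.$$

Substitute $G_j=\widetilde G+\beta_jG_j\widetilde G$ and $G_{j-1}=\widetilde G+\beta_{j-1}\widetilde GG_{j-1}$. The terms $\widetilde G\Delta\widetilde Gh$ cancel, leaving

$$G_jD_jz_j-z_{j+1}=\xi+\beta_jG_j\widetilde G\Delta z_j-\beta_{j-1}\widetilde G\Delta\widetilde Gv_j.$$

Apply Lemma 1(iv) to the excessive vectors $\widetilde Gv_j$ and $\widetilde Gv_{j-1}$. Together with (6), this gives

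$$|\widetilde G\Delta\widetilde Gv_j|\le J\widetilde Gv_j,\qquad|\widetilde G\Delta z_j|\le2J\widetilde Gv_{j-1}\le CJz_j.$$

Since $G_jz_j=\xi+\widetilde Gv_j$ and $\widetilde Gv_j\le Cz_{j+1}$, we obtain (7).

*Step 2: propagation.* Choose $i$ with $v_{b+1}^{(i)}=m_bv_b^{(i)}$, and set

$$p_j=\mathbf e_i^TG_bD_b\cdots G_{j+1}D_{j+1}z_{j+1}\big/v_{b+1}^{(i)}.$$

By (6) and Lemmas 1(ii) and 2, $p_b\le2/(\beta_bm_b)\le CJ^2\theta_b$. By (7),

$$p_{j-1}\le(1+C/J)p_j+CJ^2(\varepsilon_{j-1}-\varepsilon_j).$$

There are fewer than $J$ such inequalities, so $p_j\le CJ^2\Sigma_{j,b}$ for $a\le j\le b$.

*Step 3: mean times.* On $(0,\infty)^J$, consider the probability density

$$\exp\Bigl(-\sum_j\varepsilon_j\tau_j\Bigr)\,\mathbf e_i^Te^{\tau_bQ}D_b\cdots e^{\tau_aQ}D_av_a\big/v_{b+1}^{(i)}.$$

The expectation $\mathbb Ee^{-\nu\tau_j}$ is obtained by replacing $G_j$ with $G(\varepsilon_j+\nu)$ in the numerator of the integrated density. For $0<\nu\le J^{-2}$, Lemma 1(ii) and (6) give

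$$\nu G(\varepsilon_j+\nu)D_jv_j\le2\beta_j\widetilde Gv_j\le CJ^{-2}z_{j+1}.$$

Hence $\nu\,\mathbb Ee^{-\nu\tau_j}\le C_1\Sigma_{j,b}$, where $C_1$ does not depend on $J$. Take $J_0\ge eC_1$. Then $\nu=eC_1\Sigma_{j,b}$ is allowed, and Jensen's inequality yields

$$\mathbb E\tau_j\ge1/(eC_1\Sigma_{j,b}).$$

On the other hand, $G(\varepsilon_j-\frac12)$ has row sums at most $2/\varepsilon_j$, and $G_j$ has row sums $1/\varepsilon_j$. Therefore

$$\mathbb E\exp\Bigl(\tfrac12\sum_j\tau_j\Bigr)\le e^{L_a}\Bigl(\frac4{1-\gamma}\Bigr)^J.$$

Jensen's inequality now gives $\sum_j\mathbb E\tau_j\le2L_a+CJ$, and Lemma 2 completes the proof. ∎

## 4. Convergence Analysis for INI

### 4.1. An upper bound

**Theorem 1.** *Every INI run with $L_0\le L$ satisfies*

$$\varepsilon_K\le\varepsilon_0\exp(-c(H_K-1)),$$

*where $c>0$ depends only on $\gamma$ and $L$. The relaxation factors may be chosen adaptively.*

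*Proof.* Assume $\varepsilon_K>0$. We divide the indices into consecutive blocks. For a block that starts at $k$, let $S=S_k$ and $J=\lfloor S^{1/5}\rfloor$.

If $J<J_0$, the block consists of $k$ alone. Then $S<J_0^5$, and Lemma 2 gives $\theta_k\ge c(\log S)/S$.

If $J\ge J_0$, the block consists of $2J$ indices. Suppose that they are all below $K$, and let $\Sigma$ be the sum of their $\theta_j$. If $\Sigma>J^{-3}$, then $\Sigma\ge J^2/S\ge J(\log J)/S$. Otherwise, apply Lemma 3 with $b$ equal to each of the last $J$ indices of the block, and add. This gives

$$\sum_{l=1}^J\sum_b\frac1{\Sigma_{b-l+1,b}}\le CJS.$$

For each $l$ we have $\sum_b\Sigma_{b-l+1,b}\le l\Sigma$, so the inner sum is at least $J^2/(l\Sigma)$. Thus $\Sigma\ge cJ(\log J)/S$ in both cases.

Since $S\le J^{10}$, the progress of each complete block is at least $c$ times its contribution to $H_K$. An incomplete last block contributes at most $2S^{-4/5}\log S<1$ to $H_K$. ∎

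### 4.2. Two families of matrices

Fix positive integers $K$, $N$ and $R\ge4$. The index set consists of a centre $0$ and $R$ legs $(r,1),\dots,(r,N)$, for $1\le r\le R$. Thus $n=1+RN$, and we identify $(r,0)$ with $0$. Put

$$\varepsilon_0=\frac1{12R},\qquad w_r=2^{-r}\varepsilon_0,\qquad Q_{(r,j),(r,j-1)}=w_r.$$

We complete $Q$ and choose $x$ in two ways. All unspecified off-diagonal entries are zero, and the diagonal is determined by $Q\mathbf 1=0$.

- **Type I.** Let $Q_{0,(r,N)}=\eta:=w_R/(2RK)$ and $x^{(r,j)}=(1+2^r)^j$, with $x^{(0)}=1$.
- **Type II.** Let $Q_{(r,j-1),(r,j)}=w_r$ and $x=\mathbf 1$.

Set $B=I+XQX^{-1}$. In Type I the entries of $B$ along leg $r$ are $w_r+\varepsilon_0$. In both types, the absolute row and column sums of $B-I$ are at most $3R\varepsilon_0=1/4$.

Hence $B$ is non-negative, irreducible and nonsingular, with $\rho=1$ and $\|B\|\le5/4$. The monotone matrix $A=B^{-1}$ satisfies $\|A-I\|\le1/3$, and in Type II it is symmetric positive definite. It follows that

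$$\|Bf_k\|\le\tfrac12\gamma_k\min(x_k)\quad\text{implies (2).}\tag{8}$$

We start from $\lambda_0=1+\varepsilon_0$ and $u_0=\mathbf 1$, so $x_0$ is the exact eigenvector. Write $t_k=\sum_{i<k}1/\varepsilon_i$.

**Lemma 4.** *(i) If $v$ is $s$-excessive, then $v^{(r,j)}\ge(2+s/w_r)^{-j}v^{(0)}$. In Type I, the number $2$ can be replaced by $1$.*

*(ii) In a safe run, if $0\le l<k$ and $\varepsilon_{k-1}\ge2s>0$, then*

$$(P_{k-1}\cdots P_l\mathbf e_0)^{(r,j)}\le(1+s/w_r)^{-j}e^{2st_k}.$$

*Proof.* (i) Row $(r,j)$ of $Qv\le sv$ gives $w_rv^{(r,j-1)}\le(s+2w_r)v^{(r,j)}$. In Type I, $2w_r$ is replaced by $w_r$.

(ii) Let $\varphi^{(r,j)}=(1+s/w_r)^{-j}$ on leg $r$, and let $\varphi=1$ elsewhere. Then $\mathbf e_0\le\varphi$ and $Q\varphi\le s\varphi$. By Lemma 1(ii), $P_i\varphi\le(1-s/\varepsilon_i)^{-1}\varphi\le e^{2s/\varepsilon_i}\varphi$ for $i<k$. ∎

For the rest of this subsection, consider a safe run with $\gamma_0>0$ and $\varepsilon_K\le w_R$. Let $k_r$ be the first index with $\varepsilon_k\le w_r$, and let $k_r'$ be the first with $\varepsilon_k<10w_r$. For $r\ge4$, we have $1\le k_r'\le k_r\le K$. The next lemma shows that each leg delays the run.

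**Lemma 5.** *Suppose that, for $1\le k\le k_R$, the vector $u_k$ is a positive multiple of $v_k=\delta_k\mathbf 1+z_k$, where $0<\delta_k\le2/\gamma_0$. Suppose that $z_k$ is a convex combination of the vectors $P_{k-1}\cdots P_l\mathbf e_0$, $0\le l<k$, and that $z_k^{(0)}\ge\zeta>0$. Let $4\le r\le R$.*

*(i) We have $w_rt_{k_r}\ge\gamma_0\zeta^2/288$.*

*(ii) Let $1\le j\le N$ and $\Gamma\ge e$. If $\delta_{k_r'}\le6^{-j}$, and $v_{k+1}^{(r,j)}\le\Gamma v_k^{(r,j)}$ for $1\le k<k_R$, then*

$$w_rt_{k_r}\ge\frac{\log(2^{j-1}\zeta)}{10\log\Gamma}.$$

*Proof.* (i) Let $k=k_r$, and note that $z_k\le\mathbf 1$. If $w_Rt_k>\zeta/24$, there is nothing to prove. Otherwise, since $w_1t_k\ge1/2$, some leg $q$ has $\zeta/48<w_qt_k\le\zeta/24$. Lemma 4(ii) with $s=1/(2t_k)$ gives $z_k^{(q,1)}\le2ew_qt_k\le\zeta/4$. Hence

$$\frac{3w_r}{\gamma_0}\ge\varepsilon_kv_k^{(q,1)}\ge(Qz_k)^{(q,1)}\ge w_q\bigl(z_k^{(0)}-2z_k^{(q,1)}\bigr)\ge\frac{\zeta^2}{96t_k}.$$

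(ii) Write $k'=k_r'$. Lemma 4(ii) with $s=5w_r$, and Lemma 4(i) with $s=w_r$, give

$$v_{k'}^{(r,j)}\le2\cdot6^{-j}e^{10w_rt_{k'}},\qquad v_{k_r}^{(r,j)}\ge3^{-j}\zeta.$$

For $k'\le i<k_r$ we have $10w_r/\varepsilon_i>1$, so $k_r-k'\le10w_r(t_{k_r}-t_{k'})$. Therefore

$$2^{j-1}\zeta\le e^{10w_rt_{k'}}\,\Gamma^{k_r-k'}\le\Gamma^{10w_rt_{k_r}}.\qquad∎$$

To add up these delays, take weights $\omega_i\ge0$ and define $W_r=\sum_{i<k_r}\omega_iw_r/\varepsilon_i$. If $i<k_r$, then $w_r<\varepsilon_i$. Summing a geometric series for each $i$ gives

$$\sum_{r=1}^RW_r\le2\sum_{i<K}\omega_i.\tag{9}$$

Each index $i$ with $k_r'\le i<k_r$ contributes at least $\omega_i/10$ to $W_r$.

### 4.3. A lower bound

**Theorem 2.** *Let the relaxation factors be prescribed, with $\gamma_0>0$, and let $K\ge1$. There are an irreducible monotone matrix $A$, an initial shift $\lambda_0\in(1,2)$, and a rule for choosing admissible residuals with the following properties. The order of $A$ is at most $CS_KH_K/\gamma_0$, and $\|A-I\|\le1/3$ and $\rho=1$. Every safe run that starts from $\lambda_0$ and the exact eigenvector, and uses this rule, satisfies*

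$$\varepsilon_K\ge\exp(-CH_K/\gamma_0).$$

*The constant $C$ is absolute.*

*Proof.* All constants in this proof are absolute. Use Type I with $N=\lceil S_K\rceil$ and $R=\lceil C_2H_K/\gamma_0\rceil$, where $C_2$ is large. Note that $H_K>1/3$. Choose

$$Bf_k=\tfrac12\gamma_kx_k^{(0)}\mathbf e_0.$$

Lemma 4(i) and $\varepsilon_k\le\varepsilon_0$ give $u_k^{(r,j)}\ge(1+2^r)^{-j}u_k^{(0)}$. Thus $x_k^{(0)}=\min(x_k)$, and $f_k$ is admissible by (8).

Suppose that $\varepsilon_K\le w_R$, and put $\mu_k=\frac12\sum_{l<k}\gamma_lu_l^{(0)}$. By (4), for $k\ge1$ we have $u_k=\mathbf 1+\mu_kz_k$, where $z_k$ is a convex combination as in Lemma 5. We take $v_k=u_k/\mu_k$, so that $\delta_k=1/\mu_k\le2/\gamma_0$.

For $i<k_R$, the $(0,0)$ entry of $(\varepsilon_iI-Q)P_i=\varepsilon_iI$ gives

$$(P_i)_{00}\ge\frac{\varepsilon_i}{\varepsilon_i+R\eta}\ge\Bigl(1+\frac1{2K}\Bigr)^{-1}.$$

We may therefore take $\zeta=1/2$, and $1+\mu_k/2\le u_k^{(0)}\le1+\mu_k$ for $k\le k_R$. It follows that $2+\mu_{k+1}\ge(1+\gamma_k/4)(2+\mu_k)$, and hence

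$$2+\mu_k\ge2e^{(S_k-3)/5}\qquad(k\le k_R).\tag{10}$$

It also follows that $u_{k+1}^{(0)}\le\frac52u_k^{(0)}$ for $k<k_R$. Along a leg, (4) reads

$$(\varepsilon_k+w_r)u_{k+1}^{(r,j)}=\varepsilon_ku_k^{(r,j)}+w_ru_{k+1}^{(r,j-1)}.$$

Divide by $(\varepsilon_k+w_r)u_k^{(r,j)}$, which is at least $w_ru_k^{(r,j-1)}$. We see that $u_{k+1}/u_k$ increases by at most one from $(r,j-1)$ to $(r,j)$. Since $\mu_k$ is nondecreasing, we may take $\Gamma=j+3$ in Lemma 5(ii).

Fix $r\ge4$, and let $S=S_{k_r'}$. If $S\ge33$, take $j=\lfloor(S-3)/10\rfloor\ge3$. Then (10) gives $\delta_{k_r'}\le6^{-j}$, so Lemma 5(ii) applies. If $S<33$, use Lemma 5(i). In both cases,

$$w_rt_{k_r}\ge c\gamma_0S/\log S.\tag{11}$$

Now take $\omega_i=(\log S_i)/S_i$. For $i\le k_r'+S$ we have $S_i\le2S$, so $\omega_i\ge(\log S)/(2S)$. If $k_r\le k_r'+S$, then (11) gives $W_r\ge c\gamma_0$. Otherwise, the $\lfloor S\rfloor+1$ indices starting at $k_r'$ give $W_r\ge1/20$.

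By (9), $(R-3)c\gamma_0\le2H_K$, which is false when $C_2$ is large. Therefore $\varepsilon_K>w_R=2^{-R}/(12R)$, and the theorem follows. ∎

### 4.4. Convergence Rates

Let $E_K$ be the supremum of $\varepsilon_K/\varepsilon_0$ over irreducible monotone matrices of all orders and over all INI runs with $L_0\le L$.

**Theorem 3 (Main Theorem).** *Fix $L\ge0$ and a sequence with $0\le\gamma_k\le\gamma<1$ and $\gamma_0>0$. Then, as $K\to\infty$,*

$$\log\frac1{E_K}=\Theta\Bigl(\sum_{k<K}\frac{\log S_k}{S_k}\Bigr),$$

*with constants depending only on $L$, $\gamma$ and $\gamma_0$. In particular:*

*(i) There are $C>0$ and $q<1$ with $E_K\le Cq^K$ for all $K$ if and only if $\sum_k\gamma_k<\infty$.*

*(ii) If $\gamma_k=\gamma$ for all $k$, then $E_K=\exp(-\Theta(\log^2K))$.*

*(iii) If $\gamma_k=\gamma(k+1)^{-a}$ with $0<a<1$, then $E_K=\exp(-\Theta(K^a\log K))$, with constants that also depend on $a$.*

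*The same statements hold if only the update (3) is allowed, or only the update of [5].*

*Proof.* Combine Theorems 1 and 2, noting that $\varepsilon_0<1$ in Theorem 2 and that both updates give safe runs. If $S_k$ is bounded, then $H_K=\Theta(K)$; otherwise $H_K=o(K)$. In (ii) we have $S_k=\Theta(k)$, and in (iii) we have $S_k=\Theta(k^{1-a})$. ∎

Part (ii) shows that the factor $2\gamma_k/(1+\gamma_k)$ in [6, Theorem 4] cannot be read as a bound on every step. Part (iii) shows that the condition $\gamma_k\to0$ does not give even a linear rate uniformly in the matrix. The adaptive choice in [6] behaves better.

**Corollary 1.** *Let $\gamma_k=1-\lambda_k/\lambda_{k-1}$ for $k\ge1$. Every INI run with $L_0\le L$ satisfies $\varepsilon_K\le Cq^K\varepsilon_0$, where $C$ and $q<1$ depend only on $L$, $\gamma_0$ and an upper bound for $\lambda_0/\rho$.*

*Proof.* For $k\ge1$ we have $\gamma_k\le1-\rho/\lambda_0$ and $\gamma_k\le\log(\lambda_{k-1}/\lambda_k)$. Hence $S_k\le4+\log(\lambda_0/\rho)$, and Theorem 1 applies. ∎

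## 5. INI for symmetric monotone matrices

The experiments in [6] use symmetric matrices. When the eigenvector has components of comparable size, symmetry improves the worst case considerably, but it does not restore linear convergence.

### 5.1. An upper bound

**Theorem 4.** *Let $A$ be symmetric, with $\max(x)/\min(x)\le\chi$. Every INI run with $L_0\le L$ satisfies $\varepsilon_K\le\varepsilon_0\exp(-c\sqrt K)$, where $c>0$ depends only on $\gamma$, $L$ and $\chi$.*

*Proof.* Here constants may also depend on $\chi$, and we assume $K\ge1$ and $\varepsilon_K>0$. Let $\pi_i=(x^{(i)}/\min(x))^2\in[1,\chi^2]$. By symmetry, $\pi^TQ=0$.

Put $M_k=\max_{j\le k}\min(u_j)$. Condition (2) gives $|D_ku_k-u_k|\le\chi\min(u_k)\mathbf 1$. Hence, for $k\le K$,

$$\max(u_k)\le e^\Lambda M_k,\qquad\Lambda=\log(e^L+\chi K).\tag{12}$$

Define

$$\phi_k(t)=(\log(M_k/t))_+^2,\qquad\Psi_k(v)=\sum_i\pi_i\phi_k(v^{(i)}),\qquad\psi_k=\Psi_k(u_k).$$

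The function $\phi_k$ is convex and continuously differentiable. We have $\psi_0=0$. Also $\psi_{k+1}=\Psi_k(u_{k+1})$, because both sides vanish if $M_{k+1}>M_k$.

Write $\tilde u=D_ku_k$, $v=u_{k+1}$ and $b=\chi/(1-\gamma)$. The triangle inequality and $\|d_k\|\le\gamma$ give

$$\Psi_k(\tilde u)\le(\sqrt{\psi_k}+b)^2.$$

By convexity, $\phi_k'(v^{(i)})(Qv)^{(i)}\le(Q\phi_k(v))^{(i)}$. Since $\tilde u-v=-Qv/\varepsilon_k$ and $\pi^TQ=0$, we get $\sum_i\pi_i\phi_k'(v^{(i)})(\tilde u^{(i)}-v^{(i)})\ge0$. Therefore

$$\Psi_k(\tilde u)-\psi_{k+1}\ge F_k:=\sum_i\pi_i\Bigl[\phi_k(\tilde u^{(i)})-\phi_k(v^{(i)})-\phi_k'(v^{(i)})(\tilde u^{(i)}-v^{(i)})\Bigr].$$

Every bracket is non-negative. Thus $\sqrt{\psi_k}\le bk$ and $\psi_{k+1}\le\psi_k+b^2(2k+1)-F_k$, which gives

$$\sum_{k<K}F_k\le b^2K^2.\tag{13}$$

We next show that a slow step makes $F_k$ large. Suppose that $m=m_k\ge64(1+\Lambda)$. Let $h=v-\frac m2u_k$ and $\Omega=\{i:h^{(i)}>0\}$. Since $(\varepsilon_kI-Q)h\le2\varepsilon_ku_k$, parts (i) and (iii) of Lemma 1 give $h_+\le2|\Omega|u_k$. At an index attaining $m$, this yields $|\Omega|\ge m/4$.

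For $i\in\Omega$, put $\alpha=\log(M_k/v^{(i)})$ and $\tau=\log(v^{(i)}/\tilde u^{(i)})$. Then $\tau\ge\log(m/4)\ge2$. By (5), (12) and $v\le mu_k$,

$$\alpha\ge m/4-1-\Lambda-\log m\ge m/8.$$

The $i$th bracket equals $\tau^2+2\alpha(\tau-1+e^{-\tau})\ge m/4$. Consequently $F_k\ge m_k^2/16$.

Together with (13), this gives

$$\sum_{k<K}m_k^2\le16b^2K^2+64^2(1+\Lambda)^2K\le CK^2.$$

By Hölder's inequality, $\sum_{k<K}1/m_k\ge K^{3/2}(\sum_{k<K}m_k^2)^{-1/2}\ge c\sqrt K$. Lemma 2 completes the proof. ∎

### 5.2. A lower bound

**Theorem 5.** *Let $\gamma_k=\gamma\in(0,1)$ for all $k$, and let $K$ be sufficiently large in terms of $\gamma$. There are a symmetric positive definite irreducible monotone matrix $A$, an initial shift $\lambda_0\in(1,2)$, and a rule for choosing admissible residuals with the following properties. The order of $A$ is at most $CK\log K$, and $\|A-I\|\le1/3$ and $A\mathbf 1=\mathbf 1$. Every safe run that starts from $\lambda_0$ and $x_0=\mathbf 1/\sqrt n$, and uses this rule, satisfies*

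$$\varepsilon_K\ge\exp\bigl(-C\sqrt K\log^{5/2}K\bigr).$$

*The constant $C$ depends only on $\gamma$.*

*Proof.* Use Type II with

$$N=\lceil\sqrt K/\log^{3/2}K\rceil,\qquad R=\lceil C_3\sqrt K\log^{5/2}K\rceil.$$

The constant $C_3\ge1$ is chosen at the end, and the other constants in the argument do not depend on it. For large $K$, we have $K\le n\le2C_3K\log K\le K^2$ and $N\ge7\log n$.

For $k\ge1$, put

$$\delta_k=\frac2\gamma\Bigl(1-\frac{\gamma}{2\sqrt n}\Bigr)^{k-1},\qquad z_k=P_{k-1}\cdots P_0\mathbf e_0,\qquad v_k=\delta_k\mathbf 1+z_k.$$

Choose

$$Bf_0=\frac{\gamma}{2\sqrt n}\mathbf e_0,\qquad Bf_k=-\frac{\gamma\delta_k}{2\sqrt n\,\|v_k\|}\mathbf 1\quad(k\ge1).$$

By induction, $u_k=\frac\gamma2v_k$ for $k\ge1$. The residuals are admissible by (8), because $\min(v_k)\ge\delta_k$.

The matrix $P_{k-1}\cdots P_0$ is symmetric positive definite and fixes $\mathbf 1$, so its diagonal entries are at least $1/n$. Suppose that $\varepsilon_K\le w_R$. Then Lemma 5 applies with $\zeta=1/n$ and, by Lemma 2, with $\Gamma=2n$. Let $k_*=(64/\gamma)\sqrt n\log n$. We count the legs in two groups.

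*Legs with $k_r'<k_*$.* If $q\ge4$ and $k_q=k$, then Lemma 5(i) gives

$$w_q<\varepsilon_{k-1}\le k/t_k\le288Kn^2w_q/\gamma.$$

Thus at most $C\log n$ legs share the same value of $k_q$. For $r\ge8$ we have $k_{r-4}\le k_r'$. Hence this group has at most $7+Ck_*\log n\le C\sqrt n\log^2n$ legs.

*Legs with $k_r'\ge k_*$.* Such legs have $r\ge4$. Write $k'=k_r'$ and take

$$j=\min\{N,\lfloor\gamma k'/(8\sqrt n)\rfloor\}\ge7\log n.$$

For large $K$, we have $\delta_{k'}\le(2e/\gamma)e^{-4j}\le6^{-j}$. Lemma 5(ii) therefore gives $w_rt_{k_r}\ge cj/\log n$. Use the weights

$$\omega_i=\Bigl(\frac1N+\frac{\sqrt n}{i+1}\Bigr)\log n.$$

If $k_r\le2k'$, then $\omega_i\ge c(\log n)/j$ for all $i<k_r$, so $W_r\ge c$. Otherwise, the indices $k'\le i<2k'$ give $W_r\ge1/20$. By (9), this group has at most $C(K/N+\sqrt n\log K)\log n$ legs.

Adding the two counts, we find

$$R\le C(1+\sqrt{C_3})\sqrt K\log^{5/2}K,$$

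which is false when $C_3$ is large. Hence $\varepsilon_K>w_R=2^{-R}/(12R)$. ∎

In this example every residual after the first is a multiple of the eigenvector. The inner systems are thus solved exactly, except that the component along the desired eigenvector is slightly underestimated.

The stopping test of [6] is delayed as well. In the examples of Theorems 2 and 5, Lemma 2 gives $y_{k+1}\le2nx_k/\varepsilon_k$. By (1),

$$\|Ax_{k+1}-\lambda_k^{-1}x_{k+1}\|=\frac{\|A(x_k+Bf_k)\|}{\lambda_k\|y_{k+1}\|}\ge\frac{\varepsilon_k}{10n}.$$

## 6. Conclusions

For prescribed relaxation factors with $\gamma_0>0$ and $\sup_k\gamma_k<1$, and initial vectors at bounded projective distance from the eigenvector, we have determined the worst-case rate of INI up to constants in the exponent. The rate is governed by the partial sums of the relaxation factors, and it is linear exactly when these sums are bounded. The lower bounds apply to all safe runs, so no better estimate of the Collatz–Wielandt shift can remove them.

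The matrices in the lower bounds depend on $K$. This is necessary for a sublinear rate, since Lemma 2 gives a linear rate for each fixed order. The residuals are chosen subject only to the tolerance (2), and we do not claim that a particular Krylov solver produces them. In the symmetric case, our bounds differ by a factor $\log^{5/2}K$ in the exponent. We leave open whether Theorem 4 holds without a bound on $\max(x)/\min(x)$.

## References

1. T. Noda, Note on the computation of the maximal eigenvalue of a non-negative irreducible matrix, *Numer. Math.* 17 (1971), 382–386.
2. L. Elsner, Inverse iteration for calculating the spectral radius of a non-negative irreducible matrix, *Linear Algebra Appl.* 15 (1976), 235–242.
3. M.-F. Chen, Global algorithms for maximal eigenpair, arXiv:1706.07584.
4. D. Li and J. Li, A global quadratic speed-up for computing the principal eigenvalue of Perron-like operators, arXiv:2111.12642.
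5. Z. Jia, W.-W. Lin and C.-S. Liu, A positivity preserving inexact Noda iteration for computing the smallest eigenpair of a large irreducible M-matrix, *Numer. Math.* 130 (2015), 645–679.
6. C.-S. Liu, An inexact Noda iteration for computing the smallest eigenpair of a large irreducible monotone matrix, arXiv:1504.02197.
7. J. G. Kemeny, J. L. Snell and A. W. Knapp, *Denumerable Markov Chains*, 2nd ed., Springer, 1976.
8. H. Vogt, $L_\infty$-estimates for the torsion function and $L_\infty$-growth of semigroups satisfying Gaussian bounds, *Potential Anal.* 51 (2019), 37–47.
9. F. P. Kelly, *Reversibility and Stochastic Networks*, Wiley, 1979.
10. R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976), 877–898.
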